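# Bias as Acceleration: The Complexity of Weighted Variance-Reduced Forward-Backward Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced forward-backward splitting finds a zero of $A+\frac1n\sum_iB_i$ by adding a sampled correction to an average of stored proxies. We ask what happens when this correction is multiplied by a weight $\theta$, where $\theta=1$ gives the usual unbiased estimator. For ill-conditioned problems with condition number $\kappa$, we determine the best constant-step rate up to absolute constants for all weights from $1/n$ to $2$, except in a window of width $O(1/n)$ around one. When $A$ is a subdifferential, as in variational inequalities, the unbiased weight is a phase boundary. SAG ($\theta=1/n$) needs $\Theta(n\kappa^2)$ iterations per digit of accuracy, SAGA needs $\Theta(\kappa^2)$, and every fixed $\theta\in(1,2]$ attains the optimal order $\Theta(\sqrt n\,\kappa)$. The acceleration uses no Catalyst loop, anchor, reflection, or extragradient step. When $A$ is an arbitrary maximal monotone operator, the same weights need $\Theta(n^2\kappa^2)$ iterations. The results also hold for the proxy updates of SVRG-rand and SAGD.

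**Keywords:** monotone inclusion, variational inequalities, variance-reduced algorithms, biased estimators, acceleration, lower bounds

## 1 Introduction

Convex minimization, saddle-point problems, and equilibrium problems can all be written as the search for a zero of a monotone operator. In data-driven applications the operator usually has the form $A+B$. Here $A$ encodes constraints or regularization, and $B$ is an average of $n$ Lipschitz operators. When $n$ is large, one wants to evaluate only a few of these operators in each iteration.

Variance-reduced algorithms such as SAG (Schmidt et al., 2017), SVRG (Johnson and Zhang, 2013), and SAGA (Defazio et al., 2014) achieve this by reusing earlier evaluations. Balamurugan and Bach (2016) extended SVRG and SAGA to strongly monotone problems. Zhang, Haskell, and Ye (2019) then placed many such algorithms in a single forward-backward (FB) framework, in which an algorithm is specified by the way it updates its stored *proxies*. All of their variance-reduced examples have complexity $O((n+\kappa^2)\log(1/\epsilon))$. They stress that their analysis depends on unbiasedness, and they list biased estimators and further acceleration methods as two topics for future research.

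Known ways of improving on $\kappa^2$ change the FB iteration. Catalyst adds an outer loop and gives $\sqrt n\kappa$ up to a logarithmic factor (Balamurugan and Bach, 2016; Zhang et al., 2019). Alacaoglu and Malitsky (2022) obtain $n+\sqrt n\kappa$ by combining an extragradient or reflected step with a pull towards the snapshot point. This order is optimal for linear-span methods with mean-square Lipschitz components (Han et al., 2021, Theorem 5.1). Tran-Dinh and Nguyen-Trung (2026) allow biased estimators, again inside a reflected step.

In this paper we ask whether the two topics are in fact one: *can the bias of the estimator alone accelerate FB splitting?* We keep the iteration and the proxy updates, and multiply the sampled correction by a scalar $\theta$.

Such weights have been studied for minimization (Defazio et al., 2014; Driggs et al., 2022). The closest work is that of Morin and Giselsson (2022), who treat $A\equiv0$ with $1/L$-cocoercive components. In our scaling, they prove convergence for step-sizes below $1/(L(2+n|\theta-1|))$. This bound penalizes both signs of the bias equally, although their experiments suggest that it is conservative for $\theta>1$.

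We show that the answer depends on the sign of the bias and on the nature of $A$. If $A$ is a subdifferential, doubling the correction gives complexity $O((n+\sqrt n\kappa)\log(1/\epsilon))$, with a step-size that does not involve the strong monotonicity constant. For cocoercive components the same proof allows step-sizes of order $1/L$, which is larger than the bound above by a factor of order $n$. Under-weighting has the opposite effect: in the worst case, SAG is no faster than FB splitting with full evaluations. For general maximal monotone $A$, a fixed bias of either sign costs a factor $n^2$. We prove matching lower bounds for each of these three regimes.

Section 2 describes the problem. Section 3 introduces the weighted algorithm and gives a bound that holds for either sign of the bias. Section 4 presents the acceleration result, and Section 5 the lower bounds. Section 6 treats specific algorithms, and Section 7 concludes. Proofs are collected in the Appendix.

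## 2 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^d$ and $[n]\triangleq\{1,\dots,n\}$. An operator $F$ is *$\mu$-strongly monotone* if $\langle u-u',x-x'\rangle\ge\mu\|x-x'\|^2$ whenever $u\in F(x)$ and $u'\in F(x')$. It is *monotone* if this holds with $\mu=0$. A single-valued $F$ is *$1/L$-cocoercive* if $\|F(x)-F(x')\|^2\le L\langle F(x)-F(x'),x-x'\rangle$.

We consider the problem
$$0\in A(x)+B(x),\qquad B=\frac1n\sum_{i=1}^nB_i. \tag{1}$$

**Assumption 1.** (i) $A$ is maximal monotone. (ii) $B$ is $\mu$-strongly monotone with $\mu>0$, and
$$\frac1n\sum_{i=1}^n\|B_i(x)-B_i(x')\|^2\le L^2\|x-x'\|^2\quad\text{for all }x,x'.$$

Problem (1) then has a unique solution $x^*$, and we set $\kappa\triangleq L/\mu$. The Lipschitz condition holds in particular when each $B_i$ is $L$-Lipschitz. The instances in our lower bounds have this stronger property.

We write $A=\partial h$ when $A$ is the subdifferential of a proper closed convex function $h$. In that case we define
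$$\ell(x)\triangleq\langle B(x),x-x^*\rangle+h(x)-h(x^*).$$
Since $-B(x^*)\in\partial h(x^*)$, we have $\ell(x)\ge\mu\|x-x^*\|^2$.

**Example 1 (Variational inequalities).** A variational inequality over a closed convex set has $A=\partial h$, where $h$ is the indicator function of the set. The unconstrained equation $B(x)=0$ has $h=0$.

**Example 2 (Saddle-point problems).** The problem $\min_{x_1}\max_{x_2}\,h_1(x_1)+\frac1n\sum_if_i(x_1,x_2)-h_2(x_2)$ has $A=\partial h$ with $h(x_1,x_2)=h_1(x_1)+h_2(x_2)$. If a bilinear coupling term is placed in $A$, then $A$ is monotone but in general not a subdifferential.

## 3 Weighted variance-reduced forward-backward splitting

The algorithm keeps a proxy $\phi_i^k$ for each $B_i$. For $\theta=1$ it is Algorithm 1 of Zhang et al. (2019).

> **Algorithm 1: Weighted variance-reduced FB splitting**
>
> **Input:** weight $\theta\in[0,2]$, step-size $\gamma>0$, and $x_0\in\operatorname{dom}A$. Set $\phi_i^0=B_i(x_0)$ for all $i$.
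>
> **For** $k=0,1,\dots$
> 1. Draw an index $I_k\in[n]$ and a set $S_k\subseteq[n]$.
> 2. $\mathcal G_k=\theta\,\big(B_{I_k}(x_k)-\phi^k_{I_k}\big)+\frac1n\sum_i\phi_i^k$.
> 3. $x_{k+1}=(I+\gamma A)^{-1}(x_k-\gamma\mathcal G_k)$.
> 4. $\phi_i^{k+1}=B_i(x_k)$ for $i\in S_k$, and $\phi_i^{k+1}=\phi_i^k$ otherwise.

Our assumption on the proxy update is close to the uniform memorization model of Hofmann et al. (2015).

**Assumption 2.** The pairs $(I_k,S_k)$ are i.i.d. The index $I_k$ is uniform on $[n]$. Given its size, $S_k$ is uniform among the subsets of that size. The refreshed fraction $\rho_k\triangleq|S_k|/n$ has mean $p\ge1/n$.

The index and the set may be dependent. For instance, SAGA has $S_k=\{I_k\}$ and $p=1/n$.

**Normalization.** We may translate $x^*$ to the origin. We may also subtract $B(x^*)$ from every $B_i$ and every proxy and add it to $A$, which leaves the iterates and $\ell$ unchanged. In the lemmas and proofs we therefore assume
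$$x^*=0,\qquad B(0)=0,\qquad 0\in A(0),$$
and $h\ge h(0)=0$ when $A=\partial h$.

Let $\mathbb E_k$ denote expectation given $(I_j,S_j)_{j<k}$. We write
$$\eta\triangleq\theta-1,\qquad K\triangleq|\eta|/p,\qquad b_k\triangleq B(x_k),\qquad v_k\triangleq x_{k+1}-x_k,$$
$$f_k\triangleq\frac1n\sum_i\phi_i^k,\qquad D_k\triangleq\frac1n\sum_i\|B_i(x_k)-\phi_i^k\|^2 .$$
Step 3 says that, for some $u_{k+1}\in A(x_{k+1})$,
$$v_k+\gamma u_{k+1}+\gamma\mathcal G_k=0. \tag{2}$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Then $\|b_k-f_k\|^2\le D_k$, and*
$$\mathbb E_k\mathcal G_k=b_k+\eta(b_k-f_k),\qquad \mathbb E_k\|\mathcal G_k\|^2\le2L^2\|x_k\|^2+6D_k,$$
$$\mathbb E_kD_{k+1}\le\Big(1-\frac p2\Big)D_k+\frac{3L^2}{p}\,\mathbb E_k\|v_k\|^2 .$$

The proxies are about $1/p$ iterations old. The bias $\eta(b_k-f_k)$ therefore resembles a lag of $K$ iterations when $\eta<0$, and a look-ahead of $K$ iterations when $\eta>0$. Our first theorem ignores the sign and treats the bias as an error.

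**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $|\theta-1|\ge2p$.*

*(i) If $\gamma\le\min\{p/(24L),\ \mu/(49K^2L^2)\}$, then*
$$\mathbb E\|x_k-x^*\|^2\le(1-\gamma\mu)^k\|x_0-x^*\|^2 .$$

*(ii) If $A=\partial h$ and $\gamma\le\min\{p/(24L),\ \mu/(49KL^2)\}$, then*
$$\mathbb E\|x_k-x^*\|^2\le(1-\gamma\mu)^k\big(\|x_0-x^*\|^2+3\gamma K\ell(x_0)\big).$$

Section 5 shows that (i) is tight for both signs and that (ii) is tight for $\theta<1$. The remaining case is the subject of the next section.

## 4 Acceleration by over-weighting

Throughout this section, Assumptions 1 and 2 hold, $A=\partial h$, and $1+2p\le\theta\le2$. We set $\omega\triangleq\eta-p$, so that
$$p\le\omega\le1,\qquad\eta\le2\omega .$$

The analysis uses running averages that the algorithm never computes. For any sequence $(c_k)$, let
$$\bar c_0=c_0,\qquad\bar c_{k+1}=(1-\rho_k)\bar c_k+\rho_kc_k .$$
Thus $\bar c_k$ is a convex combination of past values, with the same weights for every sequence. Define
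$$y_k\triangleq x_k-\bar x_k,\qquad\beta_k\triangleq b_k-\bar b_k,\qquad e_k\triangleq f_k-\bar b_k,\qquad t_k\triangleq x_k+\omega y_k .$$

The standard analysis takes the inner product of (2) with $x_{k+1}$. We take it with $t_{k+1}$, which extrapolates the iterate in the same way as the estimator extrapolates the operator. The first lemma shows that the resulting operator term is nonnegative up to a telescoping sum. Let $m_k\triangleq\langle b_k,x_k\rangle$, $\ell_k\triangleq\ell(x_k)$, and
$$C_k\triangleq\bar m_k-\langle\bar b_k,\bar x_k\rangle,\qquad W_k\triangleq\frac{(\omega+\frac12)\bar\ell_k+\omega(1+\omega)C_k}{p},$$
$$\Pi_k\triangleq\langle u_k+b_k+\omega\beta_k,\ t_k\rangle .$$

**Lemma 3.** *For all $k\ge1$ we have $W_k\ge0$ and*
$$\Pi_k\ge\tfrac12\ell_k+\mathbb E_kW_{k+1}-\Big(1-\frac p3\Big)W_k .$$

In the language of control theory, Lemma 3 is a multiplier inequality of the type introduced by Zames and Falb (1968) and used for optimization algorithms by Lessard et al. (2016). Such inequalities are known to need gradient structure in general (Safonov and Kulkarni, 2000). Here $B$ needs none, because the same filter acts on both $b_k$ and $x_k$.

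Next we control the proxies. Let $\varepsilon_k\triangleq\gamma^2\omega\|e_k\|^2/p^2$, and consider two choices of a pair $(X_k,H_k)$:
$$\text{(a)}\quad X_k=L^2\|y_k\|^2,\qquad H_k=\frac1n\sum_i\|\phi_i^k-B_i(\bar x_k)\|^2;$$
$$\text{(b)}\quad X_k=\frac1n\sum_i\|B_i(x_k)-B_i(0)\|^2,\qquad H_k=\frac1n\sum_i\|\phi_i^k-B_i(0)\|^2 .$$

**Lemma 4.** *We have $\mathbb E_k\varepsilon_{k+1}\le(1-p)\varepsilon_k+\gamma^2D_k$. For both (a) and (b),*
$$D_k\le2X_k+2H_k,\qquad\mathbb E_kH_{k+1}\le\Big(1-\frac p2\Big)H_k+3pX_k .$$

The main part of our Lyapunov function is
$$U_k\triangleq\frac12\|x_k\|^2+\frac\omega2\|y_k\|^2-\gamma(1+\omega)\langle\beta_k,t_k\rangle+\frac{\gamma\eta}p\langle e_k,\bar x_k\rangle+168\,\varepsilon_k .$$
Its third term comes from a summation by parts, as in Malitsky and Tam (2020).

**Lemma 5.** *Let $N_k^2\triangleq\|x_k\|^2+\omega\|y_k\|^2$. For every $\gamma>0$ and $k\ge0$,*
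$$\mathbb E_k[U_{k+1}+\gamma\Pi_{k+1}]\le U_k-\frac{\omega p}4\|y_k\|^2-84p\,\varepsilon_k+204\gamma^2D_k, \tag{3}$$
$$\tfrac14N_k^2-16\gamma^2D_k\le U_k\le\tfrac34N_k^2+16\gamma^2D_k+232\,\varepsilon_k. \tag{4}$$

The term $-\omega p\|y_k\|^2/4$ in (3) absorbs the variance, so strong monotonicity no longer has to do so. Alacaoglu and Malitsky (2022) create a similar term by anchoring the iterates. Here it is produced by the bias.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold, $A=\partial h$, and $1+2p\le\theta\le2$. Suppose also that one of the following holds:*

*(a) $\gamma\le\sqrt{p(\theta-1)}/(250L)$;*

*(b) every $B_i$ is $1/L$-cocoercive and $\gamma\le1/(14000L)$.*

*Then, for all $k\ge0$,*
$$\mathbb E\|x_k-x^*\|^2\le\Big(1-\frac{\min\{\gamma\mu,p\}}{12}\Big)^k\Big(2\|x_0-x^*\|^2+\frac{8\gamma}p\,\ell(x_0)\Big).$$

We have not tried to optimize the numerical constants. In case (b) the proof also applies when $\mu=0$ and a solution exists. It then shows that $\sum_k\mathbb E\frac1n\sum_i\|B_i(x_k)-B_i(x^*)\|^2$ is finite. So in the setting of Morin and Giselsson (2022), over-weighting does not require the step-size to shrink with $n$.

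## 5 Lower bounds

We measure complexity by the best rate that a constant step-size can guarantee.

**Definition 7.** Fix $n$, $L$, $\mu$, $\theta$, and a sampling rule satisfying Assumption 2. Let $T_{\rm mon}$ be the infimum of all $T>0$ for which some $\gamma>0$ gives
$$\sup_k\ e^{k/T}\,\mathbb E\|x_k-x^*\|^2<\infty$$
for every problem satisfying Assumption 1 and every $x_0\in\operatorname{dom}A$. Define $T_{\rm sub}$ in the same way over the problems with $A=\partial h$.

All of our hard instances are linear and two-dimensional. We identify $\mathbb R^2$ with $\mathbb C$ and take $x_0=1$ and
$$B_i(x)=\lambda x,\quad A(x)=\alpha x,\qquad\operatorname{Re}\lambda\ge\mu,\quad|\lambda|\le L,\quad\operatorname{Re}\alpha\ge0. \tag{5}$$

**Lemma 8.** *Let $\theta\ne1$, $z=\gamma\lambda$, and $w=\gamma\alpha$. If $s$ is a root of*
$$\chi(s)\triangleq\big(s+w(1+s)\big)(s+p)+z(\theta s+p),$$
*then the iterates on instance (5) satisfy $\limsup_k(\mathbb E|x_k|^2)^{1/k}\ge|1+s|^2$.*

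For any step-size that is too large, we choose an instance with a root satisfying $|1+s|\ge1$. Together with Theorems 2 and 6, this determines the complexity.

**Theorem 9.** *Suppose Assumption 2 holds, $\theta\in[p,2]$, $|\theta-1|\ge2p$, and $\kappa^2\ge2048/(p|\theta-1|)$. Recall that $K=|\theta-1|/p$.*

*(i) If $\theta<1$, then*
$$\frac{K\kappa^2}{16}\le T_{\rm sub}\le49K\kappa^2 .$$

*(ii) If $\theta>1$, then*
$$\frac{\kappa}{16\sqrt{p(\theta-1)}}\le T_{\rm sub}\le\frac{3000\,\kappa}{\sqrt{p(\theta-1)}} .$$

*(iii) In both cases,*
$$\frac{K^2\kappa^2}{2048}\le T_{\rm mon}\le49K^2\kappa^2 .$$

*The lower bounds in (i) and (ii) hold already for $A\equiv0$.*

When $p=1/n$ and $|\theta-1|$ is bounded away from zero, the hypothesis on $\kappa$ is the usual ill-conditioned regime $\kappa^2\gtrsim n$. Part (iii) shows that the condition $A=\partial h$ cannot be removed from Theorem 6.

For comparison, take $\theta=1$ and instance (5) with $\alpha=0$, $\operatorname{Re}\lambda=\mu$, and $|\lambda|=L$. Unbiasedness gives $\mathbb Ex_k=(1-\gamma\lambda)^k$, and $|1-\gamma\lambda|^2\ge1-\kappa^{-2}$ for every $\gamma$. This is the classical obstruction for the forward step. It shows that no proxy update improves on $\kappa^2$ while the estimator is unbiased.

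## 6 Examples

In Sections 6.1 to 6.3 we take $A=\partial h$, $\theta=2$, $\gamma=1/(250\sqrt nL)$, and $n\ge4$. Accuracy is measured relative to the initial constant in Theorem 6.

### 6.1 SAGA

Here $S_k=\{I_k\}$ and $p=1/n$. The iteration is
$$x_{k+1}=\operatorname{prox}_{\gamma h}\Big(x_k-\gamma\Big[2\big(B_{I_k}(x_k)-\phi^k_{I_k}\big)+\frac1n\sum_i\phi_i^k\Big]\Big).$$
Each step uses one operator evaluation and one proximal evaluation. By Theorem 6, the complexity is $O((n+\sqrt n\kappa)\log(1/\epsilon))$. Compared with Catalyst, this removes a logarithmic factor, the outer loop, and the need to know $\mu$.

### 6.2 SVRG-rand

Let $S_k=[n]$ with probability $p=1/n$, and $S_k=\emptyset$ otherwise. Only the last refresh point and the value of $B$ there need to be stored. An iteration costs at most three evaluations in expectation, so the complexity is again $O((n+\sqrt n\kappa)\log(1/\epsilon))$.

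### 6.3 SAGD

Let $S_k=[n]$ with probability $1/n$, independently of $I_k$, and $S_k=\{I_k\}$ otherwise. Then $1/n\le p\le2/n$, and an iteration costs at most two evaluations in expectation. The same complexity follows.

### 6.4 SAG

SAG uses the SAGA proxies with $\theta=1/n$, so $K=n-1$. For $\kappa^2\gtrsim n$, Theorem 9 gives $T_{\rm sub}=\Theta(n\kappa^2)$. This is also the number of component evaluations per digit for FB splitting with the exact operator. For general $A$, SAG has $T_{\rm mon}=\Theta(n^2\kappa^2)$, which is worse by a further factor $n$.

### 6.5 Summary

Table 1 collects the results for $p=1/n$. The upper bounds in the row $\theta=1$ are from Zhang et al. (2019).

| Weight | $A=\partial h$ | General maximal monotone $A$ |
|---|---|---|
| $\theta=1/n$ (SAG) | $n\kappa^2$ | $n^2\kappa^2$ |
| $1/n\le\theta\le1-2/n$ | $n(1-\theta)\kappa^2$ | $n^2(1-\theta)^2\kappa^2$ |
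| $\theta=1$ (unbiased) | $\kappa^2$ | $\kappa^2$ |
| $1+2/n\le\theta\le2$ | $\kappa\sqrt{n/(\theta-1)}$ | $n^2(\theta-1)^2\kappa^2$ |
| $\theta=2$ | $\sqrt n\,\kappa$ | $n^2\kappa^2$ |

*Table 1: Iterations per digit with the best constant step-size, up to absolute constants. The biased rows assume $\kappa^2\ge2048\,n/|\theta-1|$, and the unbiased row assumes $\kappa^2\ge n$.*

## 7 Conclusion and future work

The weight on the sampled correction controls the complexity of variance-reduced FB splitting. For variational inequalities, any fixed weight in $(1,2]$ gives the optimal order, and any fixed weight below one removes the benefit of sampling on ill-conditioned problems. For general monotone inclusions, a fixed bias of either sign is costly. The reliance on unbiasedness in Zhang et al. (2019) is therefore justified at the level of generality they consider.

Three cases remain open. We have not described the transition inside the window $|\theta-1|<2p$. Assumption 2 excludes fixed epoch lengths and hybrid rules such as HSAG. Finally, our lower bounds concern constant weights and step-sizes only.

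## Appendix A. Proofs for Section 3 (weighted splitting)

Throughout the Appendix we write $d_i\triangleq B_i(x_k)-\phi_i^k$. These vectors have mean $b_k-f_k$ and mean square $D_k$. Every random variable below takes finitely many values, so all expectations exist.

### A.1 Proof of Lemma 1 (moments of the estimator)

Jensen's inequality gives $\|b_k-f_k\|^2\le D_k$. Since $\mathcal G_k=f_k+\theta d_{I_k}$, its conditional mean is as stated, and its conditional variance is at most $\theta^2D_k\le4D_k$. Using $|\eta|\le1$ and $\|b_k\|\le L\|x_k\|$, we get
$$\mathbb E_k\|\mathcal G_k\|^2\le\big(L\|x_k\|+\sqrt{D_k}\big)^2+4D_k\le2L^2\|x_k\|^2+6D_k .$$

For the last claim, write
$$B_i(x_{k+1})-\phi_i^{k+1}=\mathbb I(i\notin S_k)\,d_i+\big(B_i(x_{k+1})-B_i(x_k)\big).$$
Each $i$ belongs to $S_k$ with probability $p$. Young's inequality therefore gives
$$\mathbb E_kD_{k+1}\le\Big(1+\frac p2\Big)(1-p)D_k+\Big(1+\frac2p\Big)L^2\,\mathbb E_k\|v_k\|^2,$$
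which implies the claim. ∎

### A.2 Proof of Theorem 2 (bias treated as an error)

Take the inner product of (2) with $2x_{k+1}$, and use $-2\gamma\langle\mathcal G_k,v_k\rangle\le\frac12\|v_k\|^2+2\gamma^2\|\mathcal G_k\|^2$. Lemma 1, strong monotonicity, and $|\eta|=Kp$ give
$$\begin{aligned}&\mathbb E_k\Big[\|x_{k+1}\|^2+\tfrac12\|v_k\|^2+2\gamma\langle u_{k+1},x_{k+1}\rangle\Big]\\&\qquad\le(1-2\gamma\mu)\|x_k\|^2+2\gamma Kp\sqrt{D_k}\,\|x_k\|+2\gamma^2\mathbb E_k\|\mathcal G_k\|^2 .\end{aligned} \tag{6}$$
For any $c>0$,
$$2\gamma Kp\sqrt{D_k}\,\|x_k\|\le\frac{cp}8D_k+\frac{8\gamma^2K^2p}c\|x_k\|^2. \tag{7}$$

*(i)* Let $c=p/(6L^2)$ and $Z_k=\|x_k\|^2+cD_k$. Monotonicity gives $\langle u_{k+1},x_{k+1}\rangle\ge0$, and $3cL^2/p=\frac12$. By (6), (7), and Lemma 1,
$$\mathbb E_kZ_{k+1}\le\big(1-2\gamma\mu+(48K^2+4)\gamma^2L^2\big)\|x_k\|^2+\Big(c-\frac{3cp}8+12\gamma^2\Big)D_k .$$
Since $K\ge2$, the step-size rule gives
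$$(48K^2+4)\gamma^2L^2\le\gamma\mu,\qquad12\gamma^2\le cp/8,\qquad\gamma\mu\le p/4 .$$
Hence $\mathbb E_kZ_{k+1}\le(1-\gamma\mu)Z_k$. The claim follows because $D_0=0$.

*(ii)* Take the inner product of (2) with $2v_k$, and use $\langle u_{k+1},v_k\rangle\ge h(x_{k+1})-h(x_k)$. This gives
$$\|v_k\|^2+2\gamma h(x_{k+1})\le2\gamma h(x_k)+\gamma^2\|\mathcal G_k\|^2 .$$
Add $K$ times this inequality to (6), and use $\langle u_{k+1},x_{k+1}\rangle\ge h(x_{k+1})$ and $K+2\le2K$. With $c=Kp/(3L^2)$ and
$$Z_k=\|x_k\|^2+2\gamma(K+1)h(x_k)+cD_k,$$
inequality (7) and Lemma 1 give
$$\mathbb E_kZ_{k+1}\le\big(1-2\gamma\mu+28K\gamma^2L^2\big)\|x_k\|^2+2\gamma Kh(x_k)+\Big(c-\frac{3cp}8+12K\gamma^2\Big)D_k .$$
The step-size rule gives
$$28K\gamma^2L^2\le\gamma\mu,\qquad12K\gamma^2\le cp/8,\qquad\gamma\mu\le p/4\le1/(K+1).$$
Hence $\mathbb E_kZ_{k+1}\le(1-\gamma\mu)Z_k$. Finally, $Z_0\le\|x_0\|^2+3\gamma K\ell(x_0)$. ∎

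## Appendix B. Proofs for Section 4 (acceleration)

### B.1 Proof of Lemma 3 (operator term)

Write $\bar c_k=\sum_j\pi_jc_j$, where $\pi$ is a probability vector. Monotonicity of $B$ gives
$$C_k=\frac12\sum_{j,j'}\pi_j\pi_{j'}\langle b_j-b_{j'},x_j-x_{j'}\rangle\ge0,$$
$$C_k+\langle\beta_k,y_k\rangle=\sum_j\pi_j\langle b_k-b_j,x_k-x_j\rangle\ge0 .$$
In particular $W_k\ge0$. A convex combination of the two inequalities gives $C_k+\rho_k\langle\beta_k,y_k\rangle\ge0$. Expanding the definition of $C_{k+1}$, we then find
$$C_{k+1}-C_k=\rho_k\langle\beta_k,y_k\rangle-\rho_k\big(C_k+\rho_k\langle\beta_k,y_k\rangle\big)\le\rho_k\langle\beta_k,y_k\rangle .$$
Since $\bar\ell_{k+1}-\bar\ell_k=\rho_k(\ell_k-\bar\ell_k)$, it follows that
$$\mathbb E_kW_{k+1}-W_k\le\big(\omega+\tfrac12\big)(\ell_k-\bar\ell_k)+\omega(1+\omega)\langle\beta_k,y_k\rangle. \tag{8}$$

We now bound $\Pi_k$. The identity $\langle b_k,y_k\rangle+\langle\beta_k,x_k\rangle=m_k-\langle\bar b_k,\bar x_k\rangle+\langle\beta_k,y_k\rangle$ gives
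$$\langle b_k+\omega\beta_k,t_k\rangle=m_k+\omega(m_k-\bar m_k)+\omega C_k+\omega(1+\omega)\langle\beta_k,y_k\rangle .$$
Let $h_j=h(x_j)$. Since $u_k\in\partial h(x_k)$,
$$\langle u_k,t_k\rangle=\langle u_k,x_k\rangle+\omega\sum_j\pi_j\langle u_k,x_k-x_j\rangle\ge h_k+\omega(h_k-\bar h_k).$$
Add the last two displays, and use $\ell_j=m_j+h_j$ and (8):
$$\Pi_k\ge\tfrac12\ell_k+\tfrac12\bar\ell_k+\omega C_k+\mathbb E_kW_{k+1}-W_k .$$
Finally, $\omega\le1$ implies $pW_k\le\frac32\bar\ell_k+2\omega C_k\le3\big(\frac12\bar\ell_k+\omega C_k\big)$. ∎

### B.2 Proof of Lemma 4 (proxy errors)

The proxy update gives $f_{k+1}=f_k+\frac1n\sum_{i\in S_k}d_i$. Therefore
$$e_{k+1}=(1-\rho_k)e_k+\zeta_k,\qquad\zeta_k\triangleq\frac1n\sum_{i\in S_k}\big(d_i-(b_k-f_k)\big). \tag{9}$$
Condition on the past and on $\rho_k$. Then $S_k$ is a uniform sample without replacement, so $\zeta_k$ has mean zero and second moment at most $\rho_kD_k/n$. Using $(1-\rho_k)^2\le1-\rho_k$ and $1/n\le p$, we get
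$$\mathbb E_k\|e_{k+1}\|^2\le(1-p)\|e_k\|^2+p^2D_k .$$
Multiplying by $\gamma^2\omega/p^2$ proves the first claim.

In both cases, $D_k\le2X_k+2H_k$ follows from the triangle inequality and Assumption 1. In case (b), we have $\mathbb E_kH_{k+1}=(1-p)H_k+pX_k$.

In case (a), condition again on $\rho_k=\rho$. Then $\bar x_{k+1}$ is fixed, with $\bar x_{k+1}-\bar x_k=\rho y_k$ and $x_k-\bar x_{k+1}=(1-\rho)y_k$. Each proxy is refreshed with probability $\rho$. The conditional mean of $H_{k+1}$ is thus at most
$$(1-\rho)\big(\sqrt{H_k}+\rho\sqrt{X_k}\big)^2+\rho(1-\rho)^2X_k\le\Big(1-\frac\rho2\Big)H_k+3\rho X_k,$$
where we used $2\rho\sqrt{H_kX_k}\le\frac\rho2H_k+2\rho X_k$. Averaging over $\rho$ completes the proof. ∎

### B.3 Proof of Lemma 5 (one-step inequality)

We drop the index $k$ and write a subscript $+$ for $k+1$. Let $Q\triangleq U-168\varepsilon$ and $r\triangleq\mathcal G-\bar b_+$. Since $\bar b_+=\bar b+\rho\beta$ and $\beta=b-f+e$, we have
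$$r=\theta d_I+(1-\rho)e-\rho(b-f).$$
Using $\theta-p=1+\omega$, we obtain
$$\mathbb E_kr=(1+\omega)\beta-\eta e,\qquad\mathbb E_k\|r\|^2\le\big(3\sqrt D+\|e\|\big)^2\le12D+4\|e\|^2. \tag{10}$$

Substitute $\mathcal G=(b_++\omega\beta_+)-(1+\omega)\beta_++r$ into (2), and take the inner product with $t_+$:
$$0=\langle v,t_+\rangle+\gamma\Pi_+-\gamma(1+\omega)\langle\beta_+,t_+\rangle+\gamma\langle r,t\rangle+\gamma\langle r,t_+-t\rangle. \tag{11}$$
We bound the first, fourth, and fifth terms from below.

*First term.* We have $y_+=(1-\rho)y+v$ and $\mathbb E(1-\rho)^2\le1-p$. Hence
$$\mathbb E_k\langle v,t_+\rangle\ge\frac12\big(\mathbb E_kN_+^2-N^2\big)+\frac{\omega p}2\|y\|^2+\frac{1+\omega}2\,\mathbb E_k\|v\|^2 .$$

*Fourth term.* By (10), $\mathbb E_k\langle r,t\rangle=(1+\omega)\langle\beta,t\rangle-\eta\langle e,t\rangle$. Let $q\triangleq\mathbb E[\rho(1-\rho)]/p\in[0,1]$. Given $\rho$, the vector $\bar x_+=\bar x+\rho y$ is fixed and $\zeta$ has mean zero. So (9) gives
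$$\mathbb E_k\langle e_+,\bar x_+\rangle-\langle e,\bar x\rangle=-p\langle e,\bar x\rangle+pq\langle e,y\rangle .$$
Since $t=\bar x+(1+\omega)y$, it follows that
$$-\gamma\eta\langle e,t\rangle=\frac{\gamma\eta}p\big(\mathbb E_k\langle e_+,\bar x_+\rangle-\langle e,\bar x\rangle\big)-\gamma\eta(1+\omega+q)\langle e,y\rangle .$$
The last term has absolute value at most
$$6\gamma\omega\|e\|\|y\|\le\frac{\omega p}8\|y\|^2+72p\,\varepsilon .$$

*Fifth term.* We have $t_+-t=(1+\omega)v-\omega\rho y$ and $\mathbb E\rho^2\le p$. Young's inequality gives
$$\gamma\,\mathbb E_k|\langle r,t_+-t\rangle|\le\frac{1+\omega}2\,\mathbb E_k\|v\|^2+\frac{\omega p}8\|y\|^2+3\gamma^2\mathbb E_k\|r\|^2 .$$
By (10) and $\omega\ge p$, the last term is at most $36\gamma^2D+12p\varepsilon$.

Inserting these three bounds into (11) yields
$$\mathbb E_k[Q_++\gamma\Pi_+]\le Q-\frac{\omega p}4\|y\|^2+36\gamma^2D+84p\,\varepsilon .$$
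Adding $168$ times the first inequality of Lemma 4 proves (3).

To prove (4), note that $\|t\|\le\sqrt2N$, $\sqrt\omega\|\bar x\|\le\sqrt2N$, $\|\beta\|\le\sqrt D+\|e\|$, and $\sqrt\omega/p\ge1$. Therefore
$$\Big|Q-\frac12N^2\Big|\le2\sqrt2\,\gamma N\Big(\sqrt D+\frac{2\sqrt\omega}p\|e\|\Big)\le\frac14N^2+16\gamma^2D+64\,\varepsilon .$$
Since $U=Q+168\varepsilon$, this gives (4). ∎

### B.4 Proof of Theorem 6 (accelerated rate)

Use the pair $(X_k,H_k)$ with the same letter as the hypothesis. In case (a), the step-size rule gives $3408\gamma^2L^2\le p\eta/16\le\omega p/8$. In case (b), cocoercivity gives $X_k\le Lm_k\le L\ell_k$, and $3408\gamma L\le\frac14$. So in both cases
$$3408\,\gamma^2X_k\le\frac\gamma4\ell_k+\frac{\omega p}8\|y_k\|^2. \tag{12}$$

Define
$$V_k\triangleq\mathbb E\Big[U_k+\frac{1000\gamma^2}pH_k+\frac\gamma2\ell_k+\gamma W_{k+1}\Big].$$
Combine (3), Lemma 3 at index $k+1$, and Lemma 4. The coefficient of $\gamma^2X_k$ is $408+3000=3408$, and that of $\gamma^2H_k$ is $408-500=-92$. By (12),
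$$V_k-V_{k+1}\ge\mathbb E\Big[\frac\gamma4\ell_k+\frac{\omega p}8\|y_k\|^2+84p\,\varepsilon_k+92\gamma^2H_k+\frac p3\gamma W_{k+1}\Big]. \tag{13}$$

Lemma 4 and (12) also give $16\gamma^2D_k\le32\gamma^2H_k+\frac\gamma4\ell_k+\frac{\omega p}8\|y_k\|^2$. Inserting this into (4) shows that
$$\frac14\mathbb E\|x_k\|^2\le V_k\le\mathbb E\Big[\|x_k\|^2+\gamma\ell_k+\omega\|y_k\|^2+232\,\varepsilon_k+\frac{1032\gamma^2}pH_k+\gamma W_{k+1}\Big]. \tag{14}$$
Since $\ell_k\ge\mu\|x_k\|^2$ and $\gamma\mu\le1$, we have $\|x_k\|^2+\gamma\ell_k\le2\ell_k/\mu$. Comparing (13) with (14) term by term gives
$$V_{k+1}\le\Big(1-\frac{\min\{\gamma\mu,p\}}{12}\Big)V_k .$$

It remains to bound $V_0$. We have $y_0=\beta_0=e_0=0$, $C_1=0$, $\bar\ell_1=\ell_0$, and $H_0=X_0$. Using (12) and $p\le\frac12$, we get $V_0\le\frac12\|x_0\|^2+2\gamma\ell_0/p$. The theorem now follows from the lower bound in (14).

Neither (13) nor (14) uses $\mu>0$. In case (b), summing (13) gives $\sum_k\mathbb EX_k\le4LV_0/\gamma$, which proves the remark after the theorem. ∎

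## Appendix C. Proofs for Section 5 (lower bounds)

### C.1 Proof of Lemma 8 (mean dynamics)

Let $M_k=\mathbb Ex_k$ and $F_k=\gamma\,\mathbb Ef_k$. On instance (5), Lemma 1 and the proxy update give
$$(1+w)M_{k+1}=(1-\theta z)M_k+\eta F_k,\qquad F_{k+1}=pzM_k+(1-p)F_k .$$
The eigenvalues of this linear system are $\Lambda=1+s$ and $\Lambda'=1+s'$, where $s$ and $s'$ are the roots of $\chi$. By the Cayley–Hamilton theorem and $M_0=1$,
$$M_{k+1}-\Lambda'M_k=\Lambda^k(M_1-\Lambda').$$

The initialization gives $M_1=(1-z)/(1+w)$. Put $s_0=M_1-1=-(z+w)/(1+w)$, which is nonzero because $\operatorname{Re}(z+w)>0$. Then $s_0+w(1+s_0)=-z$, so $\chi(s_0)=\eta zs_0\ne0$. Hence $M_1\ne\Lambda'$, and $\limsup_k|M_k|^{1/k}\ge|\Lambda|$. The claim follows from $\mathbb E|x_k|^2\ge|M_k|^2$. ∎

### C.2 Proof of Theorem 9 (tight complexity)

The hypotheses imply $p\le\frac12$ and $\kappa|\eta|\ge64$.

**Upper bounds.** Apply Theorems 2 and 6(a) with the largest permitted step-sizes. The terms $24\kappa/p$ and $12/p$ that arise are dominated, because
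$$\frac\kappa p=\frac{K\kappa}{|\eta|}\le K\kappa^2,\qquad\frac1p\le\frac{\kappa}{\sqrt{p|\eta|}} .$$

For the lower bounds, fix $\gamma$ and a finite $T$ as in Definition 7. By Lemma 8, every root of $\chi$ satisfies
$$|1+s|^2\le e^{-1/T}<1 \tag{15}$$
on every instance (5) in the class under consideration.

**Step 1: small step-sizes are slow.** We claim that
$$\gamma\mu\le\tfrac14\quad\Longrightarrow\quad T\ge\frac1{8\gamma\mu}. \tag{16}$$
Take $\alpha=0$ and $\lambda=\mu$. Then $z=\gamma\mu$ and $\chi(s)=s^2+(p+\theta z)s+pz$.

If $z\le p/4$, then $\chi(-2z)=z(4z-2\theta z-p)\le0<\chi(0)$. If $z>p/4$, the product of the roots is $pz<4z^2$. In either case some root has $|s|\le2z$. Thus $|1+s|\ge1-2z\ge e^{-4z}$, and (15) gives (16).

In the remaining steps we take $s=e^{\mathrm i\varphi}-1$ with $0\le\varphi\le\pi$, and write $\sigma=|s|^2$. Then
$$\operatorname{Re}s=-\frac\sigma2,\qquad|s+p|^2=p^2+(1-p)\sigma,\qquad|\theta s+p|^2=p^2+\theta(\theta-p)\sigma .$$

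**Step 2: the stability boundary for $A\equiv0$.** For $w=0$, the number $s$ is a root of $\chi$ exactly when
$$z=z(\varphi)\triangleq-\frac{s(s+p)}{\theta s+p}.$$
This function is continuous, with $z(0)=0$ and $z(\pi)=2(2-p)/(2\theta-p)>0$.

If $\gamma L\ge z(\pi)$, the real choice $\lambda=L$ gives $\chi(-2)\le0$. There is then a real root at most $-2$, which contradicts (15). So $\gamma L<z(\pi)$, and we can fix $\varphi\in(0,\pi)$ with $|z(\varphi)|=\gamma L$.

If $\operatorname{Re}z(\varphi)\ge\gamma\mu$, then $\lambda=z(\varphi)/\gamma$ is admissible in (5), which again contradicts (15). Therefore
$$\gamma L\,R<\frac1\kappa,\qquad R\triangleq\operatorname{Re}\frac1{z(\varphi)}=\frac{\frac12\big(p^2+(\theta-p)\sigma\big)-\eta p}{p^2+(1-p)\sigma}. \tag{17}$$
The formula for $R$ follows from $1/z(\varphi)=-1/s-\eta/(s+p)$.

**Step 3: proof of (i).** Let $\eta<0$ and $Y=p^2+(\theta-p)\sigma$. Suppose that $\sigma>p^2$. Then $|s+p|^2\le2\sigma$ and $|\theta s+p|^2\le Y$, so
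$$\gamma L\,R=\frac{\sqrt\sigma\,\big(Y/2+p|\eta|\big)}{|s+p|\,|\theta s+p|}\ge\frac{Y/2+p|\eta|}{\sqrt{2Y}}\ge\sqrt{p|\eta|}\ge\frac1\kappa .$$
This contradicts (17). Hence $\sigma\le p^2$, and so $R\ge K/2$. Now (17) gives $\gamma\mu<2/(K\kappa^2)\le\frac14$, and (16) gives $T\ge K\kappa^2/16$.

**Step 4: proof of (ii).** Let $\eta>0$, so that $\theta-p\ge1$.

If $\sigma\le4p\eta$, then $|s+p|\le|\theta s+p|$ gives $\gamma L\le\sqrt\sigma\le2\sqrt{p\eta}$.

If $\sigma>4p\eta$, then $\sigma>8p^2$ and $R\ge(\sigma/4)/(9\sigma/8)=2/9$. By (17), $\gamma L<9/(2\kappa)\le2\sqrt{p\eta}$.

In both cases $\gamma\mu\le2\sqrt{p\eta}/\kappa\le\frac14$. Then (16) gives $T\ge\kappa/(16\sqrt{p\eta})$.

**Step 5: proof of (iii).** We now choose
$$\varphi=\min\{p/2,\ \gamma LK/8\},$$
so that $\sigma\le\varphi^2\le p^2/4$. Let $s^*$ be the complex conjugate of $s$. Since $1/(1+s)=1+s^*$, the number $s$ is a root of $\chi$ exactly when
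$$w=s^*-z\Gamma,\qquad\Gamma\triangleq\frac{\theta s+p}{(1+s)(s+p)}=\frac{\big(p-(\theta-p)s^*\big)(s^*+p)}{|s+p|^2}. \tag{18}$$
The formulas before Step 2 give $|\Gamma|\le2$. With $\omega=\eta-p$, direct calculation gives
$$\operatorname{Im}\Gamma=\frac{\big(\omega p-(\theta-p)\sigma\big)\sin\varphi}{|s+p|^2}.$$
For either sign of $\eta$ we have $|\omega|\ge|\eta|/2\ge p$, and hence $(\theta-p)\sigma\le p^2/2\le|\omega|p/2$. Also $\sin\varphi\ge\frac56\varphi$ and $|s+p|^2\le\frac54p^2$. It follows that
$$|\operatorname{Im}\Gamma|\ge\frac{\varphi|\omega|}{3p}\ge\frac{K\varphi}6 .$$

Take $\lambda=\mu\pm\mathrm i\sqrt{L^2-\mu^2}$, with the sign of $\operatorname{Im}\Gamma$, and define $w$ by (18). Since $\sqrt{L^2-\mu^2}\ge\frac34L$ and $\sigma/2\le\gamma LK\varphi/16$,
$$\operatorname{Re}w\ge-\frac\sigma2-2\gamma\mu+\frac{\gamma LK\varphi}8\ge\frac{\gamma LK\varphi}{16}-2\gamma\mu .$$
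If $\operatorname{Re}w\ge0$, then $\alpha=w/\gamma$ is admissible in (5), which contradicts (15). Hence $\kappa K\varphi<32$.

The value $\varphi=p/2$ would give $\kappa|\eta|<64$, which is excluded. So $\varphi=\gamma LK/8$, and
$$\gamma\mu<\frac{256}{K^2\kappa^2}\le\frac14 .$$
By (16), $T\ge K^2\kappa^2/2048$. ∎
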